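# Lower Bounds for Computing the Optimal Input of Feedback Min–Max Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lower bounds are derived for feedback min–max model predictive control with an infinity-norm cost. For every $q\ge2$, a time-invariant plant with $2q+1$ states, mixed state and input constraints, and an additive disturbance with $q$ vertices is constructed whose optimal law at horizon $N$ needs $2^{\Theta(q^N)}$ affine regions. In real arithmetic with comparisons, evaluating this law takes $\Theta(q^N)$ operations, even with unlimited precomputation and even if input errors below $1/4$ are tolerated. This is the order of the size of the scenario tree. Conversely, for every plant with additive uncertainty and $n_x\ge3$ states, both quantities have upper bounds of the same form with $q$ replaced by $\min\{q,\lceil n_x/2\rceil\}$. A second family attains this smaller base for every even $n_x\ge4$, with $q=n_x$.**

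***Index Terms*—Computational complexity, multiparametric programming, predictive control for linear systems, uncertain systems.**

## I. INTRODUCTION

Feedback min–max model predictive control (MPC) optimizes the worst-case cost over policies that react to future uncertainty [2]. If the uncertainty set has $q$ vertices and the horizon is $N$, the problem is posed on a scenario tree with $M=\Theta(q^N)$ nodes. For piecewise linear costs, it can be solved as one linear program (LP) [3], or offline as a piecewise affine law [4]. Muñoz de la Peña, Alamo, Bemporad, and Camacho [1] proposed a nested decomposition into small LPs and proved that it terminates finitely. Each of its iterations visits all $M$ nodes. See [6] for a recent survey.

One might hope to avoid this dependence on $M$. For a time-invariant plant, all nodes of a level share one value function. Moreover, a precomputed law can be evaluated in time logarithmic in its number of regions [5], [20]. If this number were only exponential in $N$, then $O(N)$ online operations would suffice.

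Earlier lower bounds do not settle the question. Hardness results for adjustable robust optimization [7], [8] let the dimension grow. Parametric LPs can have exponentially many pieces [9], even with sparse constraints [10], but a chain of $N$ such stages gives only $2^{O(N)}$ pieces. Iteration bounds for dual dynamic programming [11], [12] concern particular algorithms and approximation of the cost.

In this note, it is shown that the dependence on $M$ cannot be removed. For each $q\ge2$, one plant with $2q+1$ states, additive uncertainty, and mixed constraints is given whose optimal law needs $2^{\Theta(M)}$ regions. Computing its optimal input takes $\Omega(M)$ real arithmetic operations and comparisons, whatever is precomputed. Any multiparametric linear or convex quadratic program that yields this input has $\Omega(M)$ inequalities, so the size of the scenario-tree LP is optimal up to a constant factor. No complexity-theoretic assumption is used.

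The state dimension is nearly the smallest possible, since for additive uncertainty and $n_x\le2q-2$, precomputation always reduces the online work to $o(M)$. The worst-case base of the exponential is determined for additive uncertainty when $n_x\ge2q+1$, and when $n_x$ is even and $q\ge n_x$. In the other cases it is determined only to within one unit.

The closest earlier construction is that of Brown and Davenport [13] in quantifier elimination. They describe the $2^N$th iterate of the tent map by a short formula, reusing a subformula through a universal quantifier as in [14]. Their formulas rely on disjunctions, whereas here every set and function must be convex and generated by one fixed plant. Folding by linear inequalities appears in [15]. The counting arguments of Section V follow [16]–[18].

## II. PROBLEM FORMULATION

As in [1], the plant and its constraints are

$$x(t+1)=A(w(t))x(t)+B(w(t))u(t)+D(w(t)) \tag{1}$$

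$$G_xx(t)+G_uu(t)\le g \tag{2}$$

with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$. The data $A,B,D$ are affine in $w$, which ranges over a polytope $W$ with vertices $w_1,\dots,w_q$, $q\ge2$. The uncertainty is *additive* if $A$ and $B$ are constant.

Let $P,Q,R$ be nonsingular and let $\chi_f$ be a polyhedron. Set $V_0(x)=\|Px\|_\infty$ on $\chi_f$ and $V_0=+\infty$ elsewhere. For $k\ge1$,

$$V_k(x)=\min_{u:\ (2)}\Big\{\|Qx\|_\infty+\|Ru\|_\infty+\max_iV_{k-1}\big(A(w_i)x+B(w_i)u+D(w_i)\big)\Big\}. \tag{3}$$

A state is *feasible* if $V_N(x)<\infty$, and an *optimal input* is then a minimizer of (3) for $k=N$. The *error* of an input is its infinity-norm distance to the set of optimal inputs. Unrolling (3) gives the scenario tree, with $M=1+q+\dots+q^N$ nodes. The word *plant* includes the constraints and weights. Constants in $O,\Omega,\Theta$ may depend on the plant but not on $N$.

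Three kinds of controller are considered. Each may be designed separately for each $N$, with unlimited effort and arbitrary real constants.

An *explicit controller* is a finite list of convex regions, each with an affine law. The law of any region containing $x$ may be applied.

An *optimization-based controller* solves

$$\min_z\ \tfrac12z^THz+(c+Cx)^Tz\quad\text{s.t.}\quad G_1z\le g_1+S_1x,\quad G_2z=g_2+S_2x \tag{4}$$

with $H\succeq0$, and applies a fixed affine function of $(x,z)$. A minimizer must exist, and any minimizer may be used.

A *computation tree* [17] receives $x$. Each step is one operation $+,-,\times,\div$, or one two-way sign test, on entries of $x$, constants, and earlier results. Each leaf outputs a vector of such numbers. Only the steps on the path followed are counted, so the size of the tree is free. Rounding to an integer is not a unit operation.

## III. UPPER BOUNDS

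The bounds that the constructions will match are obtained first. Let $\rho=\min\{q,n_u+1\}$ in general, and $\rho=\min\{q,n_u+1,\lceil n_x/2\rceil\}$ for additive uncertainty. Put $\lambda_N=\rho^N$ if $\rho\ge2$, and $\lambda_N=N$ if $\rho=1$.

*Theorem 1:* For every plant, the epigraphs of $V_0,\dots,V_N$ have $2^{O(\lambda_N)}$ faces. An optimal input at every feasible state is provided by an explicit controller with $2^{O(\lambda_N)}$ regions, and by a computation tree with $O(\lambda_N)$ steps.

*Proof:* Let $E_k$ be the epigraph of $V_k$, which may be assumed nonempty. Let $\varphi_k$ be its number of nonempty faces and $m_k$ the least number of inequalities describing it. By the upper bound theorem [19], a polyhedron given by $m$ inequalities in fixed dimension $d\ge2$ has $O(m^{\lfloor d/2\rfloor})$ faces. (The unbounded case follows by intersecting with a large box.) Thus $\varphi_k$ is polynomially bounded in $m_k$. Also, $m_k=O(\varphi_k)$.

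The number of faces does not increase under linear images or affine preimages, and it is submultiplicative under intersection. The set $E_{k+1}$ is the projection onto $(x,v)$ of the points $(x,u,v,v')$ that satisfy (2), $v\ge\|Qx\|_\infty+\|Ru\|_\infty+v'$, and

$$\big(A(w_i)x+B(w_i)u+D(w_i),\ v'\big)\in E_k,\qquad i=1,\dots,q. \tag{5}$$

The first two conditions define a fixed polyhedron. Hence $\varphi_{k+1}=O(\varphi_k^q)$.

For additive uncertainty, (5) says that $(Ax+Bu,v')$ lies in an intersection of $q$ translates of $E_k$. This polyhedron lies in $\mathbb R^{n_x+1}$ and has $O(\varphi_k)$ inequalities. Hence $\varphi_{k+1}=O(\varphi_k^{\lceil n_x/2\rceil})$.

Next, write the stage cost as a maximum of linear functions $L_l(x,u)$. Since $E_k$ is closed upward, $v'$ can be eliminated by imposing (5) with $v'=v-L_l(x,u)$ for every $l$. Together with (2), this gives a system $\Sigma_k$ of $O(m_k)$ inequalities in $(x,u,v)$. By Farkas' lemma, its projection $E_{k+1}$ is described by the extreme nonnegative combinations that cancel $u$. Each uses at most $n_u+1$ inequalities and is determined by them up to scale. Hence $m_{k+1}=O(m_k^{n_u+1})$.

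Taking logarithms in the best of these three recursions gives $\varphi_k,m_k=2^{O(\lambda_N)}$ for $k\le N$.

Finally, optimal inputs are found by minimizing $v$ subject to $\Sigma_{N-1}$. This LP has $n_u+1$ variables and $m=2^{O(\lambda_N)}$ constraints. Its feasible set lies in $\{v\ge\|Ru\|_\infty\}$, so an optimal basis exists at every feasible $x$. Dual feasibility of a basis does not depend on $x$. Each of the at most $m^{n_u+1}$ dual feasible bases gives an affine law, which is optimal wherever $m$ affine inequalities in $x$ hold. This is the explicit controller.

The signs of these $J\le m^{n_u+2}$ affine functions identify a valid law. In fixed dimension, the face of an arrangement of $J$ hyperplanes that contains a given point can be found in $O(\log J)$ steps after preprocessing [20]. This gives the computation tree. ∎

A by-product is a quantitative form of the termination theorem of [1].

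*Corollary 1:* Algorithm 1 of [1], applied to (3), stops after $2^{O(\lambda_N)}$ iterations. For additive uncertainty and $n_x\le2$, this is polynomial in $M$.

*Proof:* In every iteration but the last, some node has a subproblem value above its parent's estimate. Take a deepest such node, with state $x$ and $k$ steps remaining. No estimate below it is violated, so induction from the leaves shows that its subproblem value is $V_k(x)$.

The cut sent to its parent is therefore an affine minorant of $V_k$ that is tight at $x$. It is then tight on the whole face of $E_k$ containing $(x,V_k(x))$ in its relative interior. That pair of node and face never causes a violation again. There are at most $M\max_{k\le N}\varphi_k$ pairs. ∎

## IV. WORST-CASE PLANTS

Let $T(\alpha)=|2\alpha-1|$, and let $T^K$ be its $K$th iterate. On $[0,1]$, $T^K$ has $2^K$ affine pieces of equal length, each with range $[0,1]$.

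Fix $p\ge2$. Two plants are constructed in which each step of (3) composes $p$ copies of the previous iterate. The input proposes $p-1$ intermediate values, and the disturbance selects which of the $p$ links is examined next.

Denote the coordinates of $\mathbb R^{2p+1}$ by $a_0,\dots,a_{p-1},s_1,\dots,s_p,b_p$, and regard them as linear functionals. Define also

$$s_0=0,\qquad b_j=s_j-a_j\quad(1\le j<p),\qquad c_j=a_0-s_{j-1}\quad(1\le j\le p).$$

Let $Y$ be the box

$$0\le a_j\le1\quad(0\le j<p),\qquad |s_j|\le2\quad(1\le j<p),\qquad -7\le s_p,b_p\le2.$$

A vector is determined by $a_0$ and the pairs $(s_j,b_j)$, $1\le j\le p$. In these terms, define $d_j(\sigma,\beta)$ by:

- $(s_j,b_j)=(\sigma,\beta)$;
- $a_0=10$ if $j=1$;
- $a_0=0$ and $(s_{j-1},b_{j-1})=(-30,-60)$ if $j\ge2$;
- all other pairs equal to zero.

Let $e$ be the unit vector of $s_1$ in the original coordinates. The set $W$ is the convex hull of $p$ groups of vectors.

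- *Plant I:* Group $j$ is the single vector $100e+d_j(10,10)$.
- *Plant II:* Group $j$ consists of $100e+d_j(10,-10)$ and $100e+d_j(-10,10)$, in this order. The equation $s_p+b_p=-5$ is added to $Y$.

Over these vectors, $a_{j-1}$ and $c_j$ are maximal exactly on group $j$. In Plant I, so are $s_j$ and $b_j$. In Plant II, $s_j$ is maximal only at the first vector of group $j$, and $b_j$ only at the second. Every nonmaximal value is at least $10$ below the maximum.

To check this, ignore the common term $100e$. The functionals $a_0=c_1$, $s_j$, and $b_j$ equal $10$ where stated and are at most $0$ elsewhere. For $j\ge2$, $a_{j-1}$ and $c_j$ equal $30$ on group $j$ and are at most $20$ elsewhere. In particular, all the listed vectors are vertices of $W$.

For a linear functional $f$, write $\hat f(x)=f(x)-\max_{w\in W}f(w)$. The input is $u=(y,r)$ with $r$ scalar, the weights $P,Q,R$ are identity matrices, and

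$$x(t+1)=y(t)+w(t). \tag{6}$$

The constraints are $y\in Y$ and, for $j=1,\dots,p$,

$$a_0(y)\ge\hat a_{j-1}(x),\qquad s_p(y)\ge\hat s_j(x),\qquad b_p(y)\ge\hat b_j(x) \tag{7a}$$

$$r\ge200+\hat c_j(x)-a_0(y)-s_1(x). \tag{7b}$$

The terminal region is $\chi_f=Y_f+W$, where

$$Y_f=\{y\in Y:\ s_1-a_0\ge F_1(a_0,s_p,b_p)\},\qquad F_1(\alpha,\sigma,\beta)=\tfrac12\alpha+\tfrac18\max\{\sigma,\beta+T(\alpha)\}.$$

Since $F_1$ is convex and piecewise affine, $\chi_f$ is a polytope.

In Plant II, $s_p+b_p$ vanishes on $W$, so every successor state also satisfies $s_p+b_p=-5$. The coordinate $b_p$ is removed from $x$ and $y$ by substituting $-5-s_p$. Thus Plant I has $(n_x,n_u,q)=(2p+1,2p+2,p)$ and Plant II has $(n_x,n_u,q)=(2p,2p+1,2p)$. Both have $\rho=p$, and neither depends on $N$.

For $y\in Y$ and $k\ge1$, define

$$U_k(y)=\max_iV_{k-1}(y+w_i)-a_0(y)-200k+90.$$

*Lemma 1:* $U_1=s_1-a_0$ on $Y_f$, and $U_1=+\infty$ on $Y\setminus Y_f$. If $z\in Y$ and $w$ belongs to group $j$, then

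$$V_k(z+w)=200k+110+c_j(z)+\min_yU_k(y) \tag{8}$$

where $y\in Y$ is subject to

$$a_0(y)\ge a_{j-1}(z),\qquad s_p(y)\ge s_j(z),\qquad b_p(y)\ge b_j(z). \tag{9}$$

In Plant II, the third inequality is omitted at the first vertex of the group, and the second inequality at the second vertex. The $y$-part of every minimizer of (3) attains the minimum in (8).

*Proof:* On $Y+W$, $68\le s_1(x)\le112$, while all other coordinates have modulus at most $37$. Hence $\|x\|_\infty=s_1(x)$ there. Comparing support functions shows that $y+W\subseteq Y_f+W$ if and only if $y\in Y_f$. Since $\max_Ws_1=110$, the formula for $U_1$ follows.

Let $x=z+w$. A hatted functional $\hat f$ in (7) satisfies $\hat f(x)=f(z)$ if $f$ is maximal at $w$, and $\hat f(x)\le f(z)-10$ otherwise. In the latter case, the corresponding right-hand side of (7a) is at most $-8$, so that inequality is redundant. What remains is (9).

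Likewise, $\max_l\hat c_l(x)=c_j(z)$, because every $c_l$ lies in $[-2,3]$ on $Y$. Constraint (7b) forces $r\ge85$, so $\|u\|_\infty=r$ and the least feasible $r$ is optimal. The stage cost is then $200+c_j(z)-a_0(y)$. Substitution in (3) gives (8). ∎

The recursion can now be solved in closed form. Put $h_1(\alpha)=\alpha/2$, $\gamma_1=1/8$, and

$$\Gamma_k=\sum_{j=0}^{p-1}\gamma_k^j,\qquad\gamma_{k+1}=\frac{\gamma_k^p}{\Gamma_k},\qquad h_{k+1}(\alpha)=\frac1{\Gamma_k}\sum_{j=0}^{p-1}\gamma_k^j\,h_k\big(T^{jp^{k-1}}(\alpha)\big).$$

For $\alpha\in[0,1]$ and real $\sigma,\beta$, let

$$F_k(\alpha,\sigma,\beta)=h_k(\alpha)+\gamma_k\max\{\sigma,\ \beta+T^{p^{k-1}}(\alpha)\}. \tag{10}$$

Call $(\alpha,\sigma,\beta)$ *admissible* if it is a value of $(a_0,s_p,b_p)$ on $Y$.

*Lemma 2:* For both plants and every $k\ge1$, the following hold.

a) For all real $\sigma,\beta$, the function $F_k(\cdot,\sigma,\beta)$ is strictly increasing and $3/4$-Lipschitz.

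b) For an admissible triple, the minimum of $U_k$ over the points of $Y$ with $(a_0,s_p,b_p)=(\alpha,\sigma,\beta)$ is $F_k(\alpha,\sigma,\beta)$.

c) If $k\ge2$, every minimizer in b) has $a_j=T^{jp^{k-2}}(\alpha)$ for $0\le j<p$.

*Proof:* The slopes of $F_1$ in $\alpha$ lie in $\{1/4,1/2,3/4\}$, which gives a) for $k=1$. Part b) for $k=1$ follows from Lemma 1, since the choice $s_1=\alpha+F_1(\alpha,\sigma,\beta)$ lies in $[-2,2]$.

Assume a) and b) for $k$. Drop the index from $F_k,h_k,\gamma_k,\Gamma_k$, and put $S=T^{p^{k-1}}$. Note that $0<\gamma\le1/8$.

*Step 1: The recursion.* It is first shown that, on $Y$,

$$U_{k+1}=\max_{1\le j\le p}H_j,\qquad H_j=F(a_{j-1},s_j,b_j)-s_{j-1}. \tag{11}$$

By (8) and b), a vertex of group $j$ contributes $-s_{j-1}$ plus the minimum of $F$ over the admissible triples allowed by (9). By a), this minimum has $\alpha=a_{j-1}$. In Plant I, the choice $(\sigma,\beta)=(s_j,b_j)$ is admissible and optimal, which gives (11).

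In Plant II, put $\zeta=S(a_{j-1})$. On the admissible segment $\sigma+\beta=-5$, the function $\max\{\sigma,\beta+\zeta\}$ has minimum $\mu=(\zeta-5)/2$, attained where its two terms agree. Its minimum under $\sigma\ge s_j$ is therefore $\max\{s_j,\mu\}$, and under $\beta\ge b_j$ it is $\max\{b_j+\zeta,\mu\}$. Since $s_j+b_j\ge-5$ on $Y$, the larger of the two is $\max\{s_j,b_j+\zeta\}$. This again gives (11).

*Step 2: Composition.* Fix real $\sigma,\beta$. Put $\psi_p=F(\cdot,\sigma,\beta)$ and, for $j=p-1,\dots,1$,

$$\psi_j(\alpha)=\min_{0\le a\le1}\{F(\alpha,0,-a)+\gamma\psi_{j+1}(a)\}. \tag{12}$$

An attained minimum of strictly increasing, $3/4$-Lipschitz functions has both properties. Hence every $\psi_j$ has them. The expression minimized in (12) is

$$h(\alpha)+\gamma\big(\max\{0,S(\alpha)-a\}+\psi_{j+1}(a)\big).$$

It is strictly decreasing for $a\le S(\alpha)$, because $3/4<1$, and strictly increasing for $a\ge S(\alpha)$. Its unique minimizer is thus $a=S(\alpha)$, and $\psi_j=h+\gamma\,\psi_{j+1}\circ S$. Unrolling gives

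$$\psi_1(\alpha)=\Gamma F_{k+1}(\alpha,\sigma,\beta).$$

As $\Gamma\ge1$, this proves a) for $k+1$.

*Step 3: Lower bound.* Take a point of $Y$ with $(a_0,s_p,b_p)=(\alpha,\sigma,\beta)$. For $j<p$,

$$H_j=F(a_{j-1},0,-a_j)+\gamma s_j-s_{j-1}.$$

The variables $s_1,\dots,s_{p-1}$ therefore cancel in the following weighted sum:

$$\Gamma U_{k+1}\ \ge\ \sum_{j=1}^p\gamma^{j-1}H_j\ =\ \sum_{j=1}^{p-1}\gamma^{j-1}F(a_{j-1},0,-a_j)+\gamma^{p-1}\psi_p(a_{p-1})\ \ge\ \psi_1(\alpha). \tag{13}$$

The last inequality applies (12) for $j=p-1,\dots,1$. It is an equality exactly when $a_j=S(a_{j-1})$ for all $1\le j<p$.

*Step 4: Attainment.* Choose $a_j=S^j(\alpha)$. It remains to find $s_1,\dots,s_{p-1}\in[-2,2]$ that make all $H_j$ equal. Put $\eta_j=s_j$ for $j<p$, and $\eta_p=\max\{\sigma,\beta+S^p(\alpha)\}\in[-7,3]$. The equations $H_j=H_1$ read

$$s_{j-1}=h(a_{j-1})-h(a_0)+\gamma(\eta_j-s_1),\qquad j=2,\dots,p. \tag{14}$$

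The function $h=F(\cdot,0,-1)$ is $3/4$-Lipschitz. On $[-2,2]^{p-1}$, each right-hand side thus has modulus at most $3/4+9/8<2$. These right-hand sides define a contraction of that cube, with constant at most $2\gamma$, so (14) has a solution there.

At this point, both inequalities in (13) are equalities, which proves b) for $k+1$. The equality condition in Step 3 proves c). ∎

For $\xi\in[0,1]$, let $z(\xi)\in Y$ have $a_0=\xi$, $b_p=-5$, and all other coordinates zero. Let $x(\xi)=z(\xi)+w$, where $w$ is the first vertex of group 1. These states form a segment that does not depend on $N$.

*Theorem 2:* For Plants I and II, every $N\ge2$, and every $\xi\in[0,1]$, the state $x(\xi)$ is feasible, and every optimal input $(y,r)$ satisfies

$$a_{p-1}(y)=T^K(\xi),\qquad K=(p-1)p^{N-2}. \tag{15}$$

*Proof:* The constraints (9) involve only $(a_0,s_p,b_p)(y)$, and the first reads $a_0(y)\ge\xi$. By Lemma 1 and Lemma 2b), the value is finite and the triple of an optimal $y$ minimizes $F_N$ under (9). Lemma 2a) gives $a_0(y)=\xi$. Lemma 2c), with $j=p-1$, gives (15). ∎

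## V. LOWER BOUNDS

The oscillations in (15) have unit amplitude, so they also restrict approximate controllers.

*Theorem 3:* Consider Plant I or II, with $N\ge2$ and $K$ as in (15).

a) An explicit controller with error below $1/2$ at every $x(\xi)$ has more than $2^{K-1}$ regions.

b) A controller (4) with error below $1/2$ at every $x(\xi)$ has at least $K$ inequalities, whatever its numbers of variables and equations.

c) Let $d\le(K-3)/2$ be a nonnegative integer and let $\xi$ be uniform on $[0,1]$. For every computation tree, the probability that it stops on $x(\xi)$ within $d$ steps with error below $1/4$ is at most $7/8$.

*Proof:* There are $2^{K-1}+1$ points of $[0,1]$ where $T^K=1$. Call them *peaks*. Between any two peaks lies a zero of $T^K$.

a) Suppose that one region contains the states of two peaks. The component $a_{p-1}$ of its affine law exceeds $1/2$ at both. It then exceeds $1/2$ at a zero between them, which contradicts (15) and the error bound.

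b) Choose a minimizer of (4) and its multipliers at each peak. Suppose that two of these minimizers have the same active inequalities. Every convex combination of the two primal–dual pairs then satisfies the Karush–Kuhn–Tucker conditions at the corresponding intermediate state, and so gives a minimizer there. This yields the same contradiction as in a). The active sets are therefore distinct. With $m$ inequalities, $2^m\ge2^{K-1}+1$, so $m\ge K$.

c) The entries of $x(\xi)$ are affine in $\xi$. Every number obtained within $d$ steps is thus a rational function of $\xi$ whose numerator and denominator have degree at most $2^d$.

There are fewer than $2^{d+1}$ nodes at depth at most $d$. Associate with each reachable test node its tested function, and with each reachable leaf its output component $a_{p-1}$ minus $1/2$. Discard functions that vanish identically. The others have fewer than $2^{2d+2}\le2^{K-1}$ zeros and poles in total.

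At least half of the $2^K$ open intervals on which $T^K$ is affine contain none of these points. On such an interval, all states follow the same first $d$ steps. If these reach a leaf, its output component is at least $1/2$ throughout the interval or at most $1/2$ throughout it. The error is then at least $1/4$ on a quarter of the interval. The probability of being late or inaccurate is therefore at least $1/8$. ∎

Part c) extends to randomized trees by averaging. Part a) applies to feedforward networks of rectified linear units: $m$ units define at most $2^m$ convex regions of affinity, so $m\ge K$ is needed.

*Corollary 2:* For Plants I and II, the smallest optimal explicit controller has $2^{\Theta(p^N)}$ regions, and the fastest optimal computation tree takes $\Theta(p^N)$ steps in the worst case. For Plant I, $p^N=\Theta(M)$, and the smallest optimal controller (4) has $\Theta(M)$ inequalities. All these orders are unchanged if errors below $1/4$ are allowed.

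*Proof:* Combine Theorem 3 with Theorem 1, where $\rho=p$. For (4), the scenario-tree LP with one cost-to-go variable per node has $O(M)$ inequalities. ∎

Idle states can be appended without affecting these results. Consider all plants with additive uncertainty, $n_x$ states, at most $q$ vertices, and any number of inputs. Put $\bar\rho=\min\{q,\lceil n_x/2\rceil\}$. By Theorem 1, the base of the exponential is at most $\bar\rho$. Plant I attains $\bar\rho$ if $n_x\ge2q+1$, and Plant II attains it if $n_x\ge4$ is even and $q\ge n_x$. In every other case with $\bar\rho\ge3$, Plant I attains $\bar\rho-1$.

## VI. EXAMPLE

For $p=2$, Plant I has five states, six inputs, and a scalar uncertainty. Order the coordinates as $(a_0,a_1,s_1,s_2,b_2)$. The dynamics are (6), with $w$ on the segment joining

$$w_1=(10,0,110,0,0),\qquad w_2=(0,30,70,10,10).$$

The box is $Y=[0,1]^2\times[-2,2]\times[-7,2]^2$, and (7) becomes

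$$\begin{aligned}
y_1&\ge\max\{x_1-10,\ x_2-30\}\\
y_4&\ge\max\{x_3-110,\ x_4-10\}\\
y_5&\ge\max\{x_3-x_2-110,\ x_5-10\}\\
r&\ge200-y_1-x_3+\max\{x_1-10,\ x_1-x_3+70\}.
\end{aligned}$$

The set $Y_f$ consists of the points of $Y$ with

$$8y_3\ge12y_1+\max\{y_4,\ y_5+|2y_1-1|\}.$$

At $x=(10+\xi,0,110,0,-5)$, every optimal input has $y_2=T^{2^{N-2}}(\xi)$. Table I lists the number of affine pieces of this component on the segment, as given by Theorem 2.

**TABLE I**
**Tree Size and Number of Pieces of the Optimal Law**

| $N$ | Nodes $M$ | $K$ | Pieces $2^K$ |
|---|---|---|---|
| 2 | 7 | 1 | 2 |
| 4 | 31 | 4 | 16 |
| 6 | 127 | 16 | 65 536 |
| 8 | 511 | 64 | $\approx1.8\times10^{19}$ |
| 10 | 2047 | 256 | $\approx1.2\times10^{77}$ |

The double integrator used in [1] has two states and additive uncertainty, so $\rho=1$. Its law has at most $2^{O(N)}$ regions and can be evaluated in $O(N)$ steps. By Corollary 1, the decomposition algorithm needs only polynomially many iterations in $M$ on it. Second-order benchmarks with additive uncertainty therefore cannot display the growth in Table I.

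## VII. CONCLUSION

For a fixed time-invariant plant, computing the optimal feedback min–max input can require real arithmetic work proportional to the size of the scenario tree, even after unlimited precomputation. In this model, the exponential dependence on the horizon in [1] cannot be removed, and its base $q$ cannot be lowered when $n_x\ge2q+1$.

The lower bounds are worst-case results for plants with mixed constraints, and they measure accuracy in the input. No bound is claimed for inputs that are only nearly optimal in cost. The gap of one unit in the base for the remaining pairs $(n_x,q)$ is left open, including the case $n_x=3$.

## REFERENCES

[1] D. Muñoz de la Peña, T. Alamo, A. Bemporad, and E. F. Camacho, "A decomposition algorithm for feedback min–max model predictive control," *IEEE Trans. Autom. Control*, vol. 51, no. 10, pp. 1688–1692, 2006.

[2] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Autom. Control*, vol. 43, no. 8, 1998.

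[3] E. C. Kerrigan and J. M. Maciejowski, "Feedback min-max model predictive control using a single linear program: Robust stability and the explicit solution," *Int. J. Robust Nonlinear Control*, vol. 14, pp. 395–413, 2004.

[4] A. Bemporad, F. Borrelli, and M. Morari, "Min-max control of constrained uncertain discrete-time linear systems," *IEEE Trans. Autom. Control*, vol. 48, no. 9, 2003.

[5] P. Tøndel, T. A. Johansen, and A. Bemporad, "Evaluation of piecewise affine control via binary search tree," *Automatica*, vol. 39, no. 5, 2003.

[6] B. Houska, M. A. Müller, and M. E. Villanueva, "Polyhedral control design: Theory and methods," arXiv:2412.13082, 2024.

[7] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, vol. 99, 2004.

[8] M. Poss, J. Kurtz, M. Goerigk, and D. Henke, "The complexity landscape of robust (integer) linear programming," arXiv:2608.21574, 2026.

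[9] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Program.*, vol. 19, 1980.

[10] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi, "Large shadows from sparse inequalities," arXiv:1308.2495, 2013.

[11] S. Zhang and X. A. Sun, "Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization," *Math. Program.*, vol. 196, 2022.

[12] V. Leclère, "SDDP has polynomial iteration complexity in the horizon," arXiv:2610.12713, 2026.

[13] C. W. Brown and J. H. Davenport, "The complexity of quantifier elimination and cylindrical algebraic decomposition," in *Proc. ISSAC*, 2007.

[14] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

[15] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, no. 2, 2001.

[16] M. X. Goemans, "Smallest compact formulation for the permutahedron," *Math. Program.*, vol. 153, 2015.

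[17] M. Ben-Or, "Lower bounds for algebraic computation trees," in *Proc. STOC*, 1983.

[18] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[19] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.

[20] S. Meiser, "Point location in arrangements of hyperplanes," *Inform. Comput.*, vol. 106, no. 2, 1993.
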